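# Convex Aggregation of Arbitrary Estimators: Minimax Rates without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given one noisy observation of a vector in $\mathbb R^n$ and $M$ estimators computed from that same observation, we ask how closely the risk of their best convex combination can be matched. The answer is classical for deterministic estimators, and essentially the same for affine ones. We determine it for arbitrary bounded estimators under Gaussian noise. Up to a factor $n^{o(1)}$, the minimax excess risk per coordinate is $\min\{M/\sqrt n,\ \sqrt{\log M}/n^{1/4},\ 1\}$ for every $M\ge2$. This is the classical rate with $n$ replaced by $\sqrt n$.

The main work is the lower bound, which has three components: (i) random codes at capacity, whose decodability is decided by the noise, (ii) recursive secret sharing, which lets as many as $n^{1/4-o(1)}$ weights each control a different undecoded block, and (iii) a leave-one-out analysis showing that the interaction between these two layers stays small.

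## 1 Introduction

Aggregation combines several estimators into one that is nearly as accurate as an oracle. In convex aggregation, the oracle is the best weighted average of the estimators (Nemirovski, 2000; Juditsky and Nemirovski, 2000). If the estimators are independent of the data used to combine them, the optimal excess risk is $\min\{M/n,\sqrt{\log M/n},1\}$ up to a logarithmic factor (Tsybakov, 2003; Bunea et al., 2007).

Independence is usually obtained by splitting the data. This weakens the benchmark, because the oracle then combines estimators that have seen less data. Bellec (2018) asks whether the price of aggregation increases when the same data are used for both purposes, and shows that for affine estimators it essentially does not. Estimators that threshold, search or decode are neither affine nor Lipschitz, and this theory does not cover them.

This paper answers the question for convex aggregation, with no regularity condition on the estimators. It makes two contributions.

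First, we prove a lower bound of $n^{-o(1)}\min\{M/\sqrt n,\sqrt{\log M}/n^{1/4},1\}$. It applies to every procedure, including those that know the estimators as functions, use unlimited computation, and leave the convex hull. For polynomially many estimators with $M\ge n^{1/4}$, dependence therefore raises the price from $n^{-1/2+o(1)}$ to $n^{-1/4+o(1)}$.

Second, we match this bound with a procedure that evaluates each estimator at no more than $n$ points.

The difficulty in the lower bound is to make the costs of the weights add up. Suppose that one weight can be made to cost $\sqrt n$ in total squared error. Giving $r$ weights disjoint sets of coordinates then yields only $r\sqrt{n/r}=\sqrt{rn}$. We reach $r\,n^{1/2-o(1)}$ by letting the weights share the coordinates, while the noise decides where each weight is useful.

### 1.1 Related Work

Oracle inequalities with leading constant one for estimators that depend on the data were proved for projections by Leung and Barron (2006), and for affine estimators by Dalalyan and Salmon (2012) and Bellec (2018). The last paper also treats the convex oracle. Peng (2026) studies minimax rates for affine estimators under constraints on the weights. Bellec and Zhang (2021) obtain inequalities relative to the best of several Lipschitz estimators. The closest work that allows arbitrary estimators is Ordentlich (2013). He shows that, on the binary symmetric channel, adding a little noise makes it possible to match the better of any two denoisers asymptotically.

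Our upper bound combines Gaussian sample cloning (Nemirovski, 2000), the fixed-share update (Herbster and Warmuth, 1998), and Maurey's sampling argument.

Our lower bound uses a concatenated code (Forney, 1966). The outer layer is the threshold scheme of Shamir (1979), composed along a formula as in Benaloh and Leichter (1988). The formula is recursive majority, whose high sensitivity is well known (Mossel and O'Donnell, 2003). The inner layer exploits the $\sqrt n$ fluctuations of the information density (Strassen, 1962; Polyanskiy et al., 2010). We analyze it with threshold decoding (Shannon, 1957), soft covering (Hayashi, 2006; Cuff, 2013), and the converse argument of Verdú and Han (1994).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\Delta_M$ for the probability simplex in $\mathbb R^M$, and $\mathbb B=\{x\in\mathbb R^n:\|x\|^2\le n\}$. The letters $c,C$ denote positive absolute constants. A quantity is *negligible* if its absolute value is at most $C\exp(-c\log^2n)$. A sum of polynomially many negligible quantities is negligible. Throughout, $n$ exceeds a sufficiently large absolute constant.

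## 2 Background

### 2.1 Convex Aggregation

We observe $Y=\theta+\xi$, where $\theta\in\mathbb B$ is unknown and $\xi\sim N(0,I_n)$. The risk of a possibly randomized estimator $f$ is
$$R(f,\theta)=n^{-1}\,\mathbb E\|f(Y)-\theta\|^2 .$$
A *dictionary* is a list of measurable maps $f_1,\dots,f_M:\mathbb R^n\to\mathbb B$. With $f_\lambda=\sum_j\lambda_jf_j$, the price of convex aggregation is
$$\mathcal C(n,M)=\sup_{f_1,\dots,f_M}\ \inf_{\hat f}\ \sup_{\theta\in\mathbb B}\Big\{R(\hat f,\theta)-\min_{\lambda\in\Delta_M}R(f_\lambda,\theta)\Big\}.$$
The infimum runs over all estimators, which may depend on the dictionary in any way.

### 2.2 Secret Sharing on a Tree

Fix an odd integer $d=2g+1\ge101$, a complete $d$-ary tree of height $L$ with $Q=d^L$ leaves, and a finite field with more than $d$ elements. The root carries a uniform field element, the *secret*. Each internal node draws a uniform polynomial of degree at most $g$ whose value at zero is the value of the node. Its children receive the values at $d$ fixed distinct nonzero points. The values at the leaves are the *shares*.

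Let $S$ be a set of leaves. A leaf is *open* if it belongs to $S$, and an internal node is open if more than $g$ of its children are. Let $v=v_0,v_1,\dots,v_L$ be the path from a leaf to the root. Level $j$ is *low*, *tied* or *high* according as fewer than $g$, exactly $g$, or more than $g$ siblings of $v_{j-1}$ are open. The leaf $v$ is *pivotal* if every level is tied. Define
$$e(v,S)=\mathbf 1\{\text{the first untied level exists and is high}\},\qquad \bar e(v,S)=e(v,S)+\mathbf 1\{v\text{ is pivotal}\}.$$
Both functions are nondecreasing in $S$, and neither depends on whether $v\in S$.

**Lemma 2.1 (Reconstruction).** Given the shares in $S\setminus\{v\}$, the share of $v$ is determined if $e(v,S)=1$ and is uniform otherwise. If the secret is also given, the same holds with $\bar e$ in place of $e$. If $v$ is pivotal, the shares in $S\cup\{v\}$ determine the secret.

**Lemma 2.2 (Random Leaves).** Give the leaves independent uniform marks in $[0,1]$. For $\gamma\ge0$, let $S^-\subseteq S\subseteq S^+$ consist of the leaves with marks at most $1/2-\gamma$, $1/2$ and $1/2+\gamma$, respectively. Put $q=\mathbb P(e(v,S)=1)$.

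(a) $\mathbb P\big(e(v,S^-)\ne\bar e(v,S^+)\big)\le 2dL\gamma+Q^{-1/2}$.

(b) If $\gamma\le1/(d\sqrt Q)$, then $v$ is pivotal for both $S^-$ and $S^+$ with probability at least $2^{-L}Q^{-1/2}$.

(c) Each of $\sum_{v\in S}e(v,S)$ and $\sum_{v\notin S}e(v,S)$ has mean $qQ/2$ and standard deviation at most $2dL\sqrt Q$.

Both lemmas are proved in Appendix A.

## 3 Algorithm

We discretize the simplex and compete with the resulting finite family. For an integer $\kappa\ge1$, let $g_1,\dots,g_N$ list the maps $f_\lambda$ for which $\lambda\in\Delta_M$ and $\kappa\lambda$ has integer entries. Then
$$N\le\min\{M^\kappa,(\kappa+1)^M\}.$$

The weights are learned along a chain of increasingly noisy copies of the data. They are then applied to the estimators evaluated on the original data. Put $\delta=n^{-3/2}$ and $\nu=(1-\delta)/\delta$.

**Algorithm 1.** Define random maps $w^u:\mathbb R^n\to\Delta_N$ recursively. Let $w^0$ be uniform. To compute $w^{u+1}(y)$:

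1. Draw a fresh $\zeta\sim N(0,I_n)$. Set $y'=y+\sqrt\delta\,\zeta$ and $y''=y-(1-\delta)\zeta/\sqrt\delta$.
2. Compute $w^u(y')$. Let $\tilde w\in\Delta_N$ satisfy $\tilde w_j\propto w^u_j(y')\exp\{-\|y''-g_j(y')\|^2/(2\nu)\}$.
3. Return $w^{u+1}_j(y)=(1-1/n)\tilde w_j+1/(nN)$.

Draw $u$ uniformly from $\{0,\dots,n-1\}$ and output $\hat f(Y)=\sum_jw^u_j(Y)g_j(Y)$.

**Lemma 3.1 (Finite Families).** For any $N\ge2$, any measurable $g_1,\dots,g_N:\mathbb R^n\to\mathbb B$ and any $\theta\in\mathbb B$,
$$R(\hat f,\theta)\le\min_jR(g_j,\theta)+C\log(nN)/\sqrt n .$$

The proof is in Appendix A.3. The procedure evaluates each $f_j$ at most $n$ times. Its arithmetic cost is proportional to $N$, which need not be polynomial.

## 4 Theory

Section 4.1 states the result. Section 4.2 constructs the hard instance, and Section 4.3 reduces its analysis to three lemmas.

### 4.1 Minimax Rate

**Theorem 4.1.** Let $\psi(n,M)=\min\{M/\sqrt n,\ \sqrt{\log M}/n^{1/4},\ 1\}$. There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $M\ge2$,
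$$e^{-C\sqrt{\log n}}\,\psi(n,M)\ \le\ \mathcal C(n,M)\ \le\ C\log n\cdot\psi(n,M).$$

The theorem determines the exponent of $n$ in every regime, including exponentially large dictionaries. In particular, the elbow of the classical rate moves from $M\approx n^{1/2}$ to $M\approx n^{1/4}$. It does not determine the subpolynomial factor.

The theorem also gives the rate of linear aggregation with coefficients in $[-n,n]^M$ when $M\le n^{1/4}$. The lower bound persists because this cube contains $\Delta_M$. For the upper bound, take a grid of mesh $1/(nM)$ in the cube, project each grid estimator onto $\mathbb B$, and apply Lemma 3.1. The best coefficient vector has risk at most $1$, so rounding it costs $O(1/n)$. The price is therefore $Mn^{-1/2+o(1)}$. We do not determine the price of linear aggregation for larger $M$.

The lower bound follows from the next statement. From now on, $d$ is the smallest odd integer that is at least $e^{\sqrt{\log n}}$.

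**Proposition 4.2.** If the positive integers $r,\ell$ satisfy $r^2\ell\le\sqrt n/d^6$, then
$$\mathcal C(n,r2^\ell)\ge e^{-C\sqrt{\log n}}\;r\ell/\sqrt n .$$

### 4.2 Hard Instance

**Parameters.** Let $L\ge1$ be the smallest integer with $d^{L+4}\ge4r^2$, and set
$$Q=d^L,\qquad K=d^4Q,\qquad s=\lfloor n/K\rfloor,\qquad J=\lceil\log^2n\rceil,\qquad B=\ell J\log2,$$
$$\eta=\frac{B}{2\sqrt s\log n},\qquad \omega=\frac{\log n}{\sqrt K},\qquad \mu=\frac{rqQ}{K}.$$
Since $K\le4d^5r^2$, we have $BK\le\sqrt n$. Consequently
$$L\le\sqrt{\log n},\qquad r\le\tfrac12\sqrt K,\qquad s\ge\sqrt n,\qquad (r+1)B\le\sqrt{2s},\qquad \eta\le\frac1{\sqrt K\log n}.\tag{1}$$
The signal consists of $K$ blocks $\theta_i\in\{\pm1/2\}^s$, padded with zeros.

**Outer layer.** Run $r$ independent copies of the scheme of Section 2.2 over the field with $e^B=2^{\ell J}$ elements. Call the secrets $a_1,\dots,a_r$. Independent uniform injections $\pi_k$ place the leaves of scheme $k$ into $[K]$. The *payload* of block $i$ is the list of the $r_i\le r$ shares placed there.

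For $D\subseteq[K]$, put $e_k(i,D)=e(v,\pi_k^{-1}D)$ if $i=\pi_k(v)$, and $e_k(i,D)=0$ if scheme $k$ places no leaf in block $i$. Define $\bar e_k(i,D)$ in the same way. Block $i$ is *pivotal for $k$ at $D$* if these two values differ.

**Inner layer.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^s$. Let $p(y)$ be the average of $\varphi(y-x)$ over $x\in\{\pm1/2\}^s$, and put $\iota(x;y)=\log(\varphi(y-x)/p(y))$.

By sign symmetry, the law of $\iota(x;x+\xi)$ does not depend on $x$. Its mean is $sI_0$, where $0<I_0\le\frac12\log\frac54\le\frac18$ is the mutual information of one coordinate. It is a $\sqrt s$-Lipschitz function of $\xi$.

Draw independent $O_i$ uniformly from $[-\sqrt s\log n,\sqrt s\log n]$, and set
$$\Lambda_i=sI_0+\mu B+O_i .$$
An *address* for block $i$ is a possible payload together with an index in $[\lceil e^{\Lambda_i-r_iB}\rceil]$. The *codebook* of block $i$ assigns an independent uniform word in $\{\pm1/2\}^s$ to each address. The true address consists of the true payload and an independent uniform index, and $\theta_i$ is its word.

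The *design* consists of the injections, the offsets $O_i$ and the codebooks. It is known to the statistician.

**Thresholds.** Fixing $h$ shares of block $i$ leaves between $e^{\Lambda_i-hB}$ and $2e^{\Lambda_i-hB}$ addresses. Hence the number of shares needed to decode the block is about
$$t_i=\big(\Lambda_i-\iota(\theta_i;Y_i)\big)/B .$$
The $t_i$ are i.i.d., have a continuous law, and are independent of the injections. Their distribution function $G$ satisfies
$$G(h)=\tfrac12+\eta(h-\mu)+\text{negligible}\ \in[\tfrac14,\tfrac34]\qquad\text{for }-1\le h\le r+1.\tag{2}$$
To see this, let $X=\iota(\theta_i;Y_i)-sI_0$. Then $G(h)$ is the expectation of $\frac12+\eta(h-\mu)+X/(2\sqrt s\log n)$ clipped to $[0,1]$. We have $\mathbb EX=0$. By (1) and Gaussian concentration, the clipping has a negligible effect.

### 4.3 Proof Sketch

Decoding a block reveals shares, which may make other blocks decodable. We bracket this feedback between a pessimistic and an optimistic fixed point.

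Distinguish block $1$. For $I\subseteq[r]$, let $D_I^-$ be the least fixed point of the first monotone map below, and let $D_I^+$ be the greatest fixed point of the second:
$$D\mapsto\Big\{i\ne1:\sum_{k\notin I}e_k(i,D)\ge t_i+\tfrac14\Big\},$$
$$D\mapsto\{1\}\cup\Big\{i:|I|+\sum_{k\notin I}\bar e_k(i,D)>t_i-\tfrac14\Big\}.$$
These sets do not depend on $t_1$ or on $(\pi_k)_{k\in I}$. For $I\subseteq I'$, comparison of the maps gives
$$D^-_{I'}\subseteq D^-_I\subseteq D^+_I\subseteq D^+_{I'}.\tag{3}$$
The first lemma says that both sets contain very nearly half of the blocks.

**Lemma 4.3 (Criticality).** Let $\gamma_I=\max\{\frac12-|D_I^-|/K,\ |D_I^+|/K-\frac12\}$, which is nonnegative. Then $\mathbb E\gamma_I\le C(|I|+1)\omega$.

Write $D^\pm=D^\pm_\emptyset$ and $h=\sum_ke_k(1,D^-)$. Let $\mathcal W_{k,1}$ be the event that the following three conditions hold:

- **(W1)** $e_k(1,D^+)=0$ and $\bar e_k(1,D^-)=1$.
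- **(W2)** $e_{k'}(1,D^-)=\bar e_{k'}(1,D^+)$ for every $k'\ne k$.
- **(W3)** $h+\frac14\le t_1\le h+\frac34$.

Thus block $1$ is one share short, and secret $k$ is the only secret that supplies this share. Define $\mathcal W_{k,i}$ in the same way, with block $i$ distinguished.

**Lemma 4.4 (Useful Blocks).** For each $k$, the events $\mathcal W_{k,1},\dots,\mathcal W_{k,K}$ are disjoint. Each has probability at least $2^{-L}\eta\sqrt Q/(4K)$.

The third lemma translates these events into statements about estimation.

**Lemma 4.5 (Decoding and Hiding).** There are disjoint sets $P_1,\dots,P_r\subseteq[K]$, determined by the design and $Y$, such that the following hold for all $k,i$.

(a) The probability of $\mathcal W_{k,i}\cap\{i\notin P_k\}$ is negligible.

(b) There is a rule that, given the design, $Y$ and $a_k$, either abstains or names a word for block $i$. The probability that it names a word other than $\theta_i$ is negligible. So is the probability that $\mathcal W_{k,i}$ occurs and it abstains.

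(c) Let $\hat\theta_i$ be any function of the design, $Y$, $(a_{k'})_{k'\ne k}$ and independent randomness. The probability of $\mathcal W_{k,i}\cap\{\|\hat\theta_i-\theta_i\|<\sqrt s/6\}$ is negligible.

These lemmas are proved in Appendix C. They show that each secret is worth about $s\eta\sqrt Q=\ell n^{1/2-o(1)}$ in squared error, on blocks that no other secret uses. The correction due to one secret occupies a single block, so it remains bounded after multiplication by $r$. A convex combination with weights $1/r$ can then apply all $r$ corrections at once. Appendix B carries this out.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.1

Among the values of a node and its children, any $g+1$ are jointly uniform and determine the rest. By induction on height, the shares of $S$ below a node determine its value if the node is open, and are independent of its value otherwise.

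Now descend the path to $v$. The information outside the subtree of $v_{j-1}$ consists of the shares below its siblings and the information outside the subtree of $v_j$. By conditional independence along the tree, it determines the value of $v_{j-1}$ if
$$\#\{\text{open siblings of }v_{j-1}\}+\mathbf 1\{v_j\text{ is determined from outside its subtree}\}>g,$$
and otherwise leaves that value uniform. At the root, the indicator is one exactly when the secret is given. Unrolling this recursion gives $e$ and $\bar e$. Finally, adding a pivotal leaf to $S$ opens the root. ∎

### A.2 Proof of Lemma 2.2

Under $S$, every node is open with probability $1/2$. The levels of $v$ are therefore tied independently, each with probability
$$\beta=\binom{2g}g4^{-g}\in[(2d)^{-1/2},d^{-1/2}].$$
The probability that a majority of $d$ independent bits equal one has derivative at most $d\beta\le\sqrt d$ in their common mean. Hence, under $S^\pm$, a node of height $j$ is open with probability within $d^{j/2}\gamma$ of $1/2$.

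(a) Suppose that $e(v,S^-)\ne\bar e(v,S^+)$. One possibility is that $v$ is pivotal for $S$, which has probability $\beta^L\le Q^{-1/2}$. Otherwise, there is a $j$ such that levels $1,\dots,j-1$ are tied under $S$ and some sibling of $v_{j-1}$ changes status between $S^-$ and $S^+$. These two conditions concern disjoint subtrees. Their joint probability is at most $\beta^{j-1}\cdot d\cdot2d^{(j-1)/2}\gamma\le2d\gamma$. Sum over $j$.

(b) Level $j$ is tied for both sets when $g$ siblings are open under $S^-$ and the other $g$ are closed under $S^+$. This has probability at least $\beta(1-2d^{-3/2})^{2g}\ge1/(2\sqrt d)$, independently across levels.

(c) The means follow because $e(v,S)$ is independent of whether $v\in S$.

For a node $x$ of height $j$, let $\Pi_x$ count the leaves below $x$ whose first $j$ levels are tied. Then $\mathbb E\Pi_x=(d\beta)^j\le d^{j/2}$. Also, $\Pi_x$ is the sum of $\Pi_{x'}$ over those children $x'$ that have exactly $g$ open siblings. Expanding the square shows that $m_j=\mathbb E\Pi_x^2$ satisfies
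$$m_j\le d\beta\,m_{j-1}+d^2\cdot d^{j-1}.$$
By induction, $m_j\le2d^{j+1}$.

Split either sum in (c) according to the first untied level $j$. The part for level $j$ is a sum of $Q/d^j$ independent variables, one for each node of height $j$. Each is at most the sum of $\Pi_{x'}$ over the children of that node, so its second moment is at most $2d^{j+2}$. This part has variance at most $2d^2Q$. Adding the $L$ standard deviations proves the claim. ∎

### A.3 Proof of Lemma 3.1

Fix $j$ and $\theta$, and put $A_u=\mathbb E\log w^u_j(Y)$. For the analysis only, run one step of the recursion from $Y^\circ\sim N(\theta,(1-\delta)I_n)$. Then $y'\sim N(\theta,I_n)$ and $y''\sim N(\theta,\nu I_n)$ are independent.

Condition on $y'$ and on $w=w^u(y')$. Put $\bar g=\sum_lw_lg_l(y')$ and $H=\sum_lw_lN(g_l(y'),\nu I_n)$. Step 2 is a Bayes update, so
$$\mathbb E_{y''}\log\frac{\tilde w_j}{w_j}=\mathrm{KL}\big(N(\theta,\nu I_n)\,\|\,H\big)-\frac{\|\theta-g_j(y')\|^2}{2\nu}.$$
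For any $z\in\mathbb R^n$, the variational formula for relative entropy and Hoeffding's lemma give
$$\mathrm{KL}\ge\langle z,\theta\rangle-\log\sum_lw_le^{\langle z,g_l(y')\rangle+\nu\|z\|^2/2}\ge\langle z,\theta-\bar g\rangle-\frac{\nu+n}2\|z\|^2 .$$
Let $R_u$ be the risk of the algorithm for a fixed value of $u$. Optimizing over $z$, and using that $y'$ has the law of $Y$, we obtain
$$\frac{nR_u}{2(\nu+n)}-\frac{nR(g_j,\theta)}{2\nu}\le\mathbb E\log\tilde w_j-A_u .$$

Step 3 gives $\log\tilde w_j\le\log w_j^{u+1}(Y^\circ)+2/n$, and it keeps $\log w_j^{u+1}$ in $[-\log(nN),0]$. By Pinsker's inequality, the laws of $Y^\circ$ and $Y$ are within $\delta\sqrt n=1/n$ in total variation. The right side above is therefore at most
$$A_{u+1}-A_u+\frac{2+\log(nN)}n .$$
Average over $u$ and use $A_n-A_0\le\log N$. This yields
$$R(\hat f,\theta)\le\Big(1+\frac n\nu\Big)R(g_j,\theta)+\frac{C(\nu+n)\log(nN)}{n^2}.$$
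The lemma follows from $R(g_j,\theta)\le4$ and $n^{3/2}/2\le\nu\le n^{3/2}$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Proof of Proposition 4.2

**The dictionary.** Split each secret into $J$ chunks of $\ell$ bits. Draw independent uniform $j_k\in\{0,\dots,J-1\}$. Declare $j_k$ and the first $j_k$ chunks of $a_k$ *public*, and call the next chunk the *label* $b_k$.

Let $\mathcal G$ be generated by the design, the public information and $Y$. Put
$$m=\mathbb E[\theta\mid\mathcal G],\qquad c_k=\mathbb E[\theta\mid\mathcal G,b_k]-m .$$
Among the blocks in $P_k$, choose the first on which $c_k$ has the largest norm. Let $F_k$ equal $c_k$ on that block and zero elsewhere. Set $F_k=0$ if $P_k$ is empty.

Once the design and the public information are fixed, $m=m(Y)$ and $F_k=F_k(Y,b_k)$. Define
$$f_{k,b}(y)=m(y)+rF_k(y,b),\qquad k\in[r],\ b\in\{0,1\}^\ell .$$
These $r2^\ell$ maps take values in $\mathbb B$, because $\|m\|\le\sqrt n/2$ and $r\|F_k\|\le r\sqrt s\le\sqrt n/2$.

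**The oracle.** Put weight $1/r$ on each $f_{k,b_k}$. These weights do not depend on the noise, and the resulting estimator is $m+\sum_kF_k$. The $F_k$ have disjoint supports, and
$$\mathbb E\langle\theta-m,F_k\rangle=\mathbb E\langle c_k,F_k\rangle=\mathbb E\|F_k\|^2 .$$
It follows that
$$\mathbb E\Big\|\theta-m-\sum_kF_k\Big\|^2=\mathbb E\|\theta-m\|^2-\sum_k\mathbb E\|F_k\|^2 .$$
For fixed design and public information, no estimator has smaller Bayes risk than $m$. Bounding the supremum over $\theta$ from below by the prior average, and then averaging over dictionaries, gives
$$\mathcal C(n,r2^\ell)\ge\frac1n\sum_k\mathbb E\|F_k\|^2 .\tag{4}$$

**The value of a label.** Fix $k$. For $0\le j\le J$, let $m^j$ be the conditional mean of $\theta$ given the design, $Y$, the public information of the other schemes, and the first $j$ chunks of $a_k$. Then $c_k=m^{j_k+1}-m^{j_k}$. The index $j_k$ is independent of the collection formed by the $m^j$, the set $P_k$ and the events $\mathcal W_{k,i}$.

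Outside an event of negligible probability, $\mathcal W_{k,i}$ implies
$$i\in P_k,\qquad\|m^0_i-\theta_i\|\ge\sqrt s/6,\qquad\|m^J_i-\theta_i\|\le\sqrt s/12 .$$
The first two statements are parts (a) and (c) of Lemma 4.5. For the third, let $\mathcal A$ be the event that the rule of part (b) names a word $\hat\theta_i$. Both $\mathcal A$ and $\hat\theta_i$ are measurable with respect to the information that defines $m^J$. Hence
$$\mathbb E\,\mathbf 1_{\mathcal A}\|m^J_i-\theta_i\|^2\le\mathbb E\,\mathbf 1_{\mathcal A}\|\hat\theta_i-\theta_i\|^2 .$$
The right side is negligible, so Markov's inequality gives the third statement.

When all three hold, some increment $m^{j+1}_i-m^j_i$ has norm at least $\sqrt s/(12J)$. The index $j_k$ selects such an increment with probability at least $1/J$. By Lemma 4.4,
$$\mathbb E\|F_k\|^2\ge\frac{s}{144J^3}\Big(\frac{2^{-L}\eta\sqrt Q}4-\text{negligible}\Big)\ge\frac{c\,2^{-L}B\sqrt{sK}}{J^3d^2\log n}\ge e^{-C\sqrt{\log n}}\,\ell\sqrt n .$$
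Substituting into (4) proves the proposition. ∎

### B.2 Lower Bound

Repeating estimators shows that $\mathcal C(n,M)$ is nondecreasing in $M$. Put $z=\sqrt n/d^6$.

If $M<\sqrt n$, take $\ell=1$ and $r=\lfloor\min\{M/2,\sqrt z\}\rfloor$.

If $M\ge\sqrt n$, take $\ell=\lfloor\min\{z,\frac12\log_2M\}\rfloor$ and $r=\lfloor\sqrt{z/\ell}\rfloor$.

In both cases $r^2\ell\le z$, $r2^\ell\le M$, and $r\ell/\sqrt n\ge c\,\psi(n,M)/d^6$. Proposition 4.2 gives the claim.

### B.3 Upper Bound

Fix $\lambda\in\Delta_M$. Average $\kappa$ estimators drawn independently from $\lambda$, independently of $Y$. The expected risk of this average is at most $R(f_\lambda,\theta)+1/\kappa$, so some grid point of Section 3 has risk at most this value. Lemma 3.1 gives
$$\mathcal C(n,M)\le\frac1\kappa+\frac C{\sqrt n}\Big(\log n+\min\{\kappa\log M,\ M\log(\kappa+1)\}\Big).$$
The choice $\kappa=n$ gives $CM\log n/\sqrt n$. If $\log M\le\sqrt n$, the choice $\kappa=\lceil n^{1/4}/\sqrt{\log M}\rceil$ gives $C\sqrt{\log M}/n^{1/4}$. The zero estimator gives $\mathcal C(n,M)\le1$. ∎

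## Appendix C. Proofs for Section 4.3

### C.1 Proof of Lemma 4.3

Fix $I$. We treat the two fixed points together.

In the *lower case*, put
$$V=[K]\setminus(D_I^-\cup\{1\}),\qquad h_i=\sum_{k\notin I}e_k(i,D^-_I),\qquad Z_i=\frac{\mathbf 1\{i\in V\}}{1-G(h_i-1/4)},$$
and $N_k=\sum_{i\in V}e_k(i,D^-_I)$.

In the *upper case*, put
$$V=D_I^+\setminus\{1\},\qquad h_i=|I|+\sum_{k\notin I}\bar e_k(i,D^+_I),\qquad Z_i=\frac{\mathbf 1\{i\in V\}}{G(h_i+1/4)},$$
and $N_k=\sum_{i\in V}\bar e_k(i,D^+_I)$.

The quantity $K\gamma_I$ is at most one plus the sum of $(|V|-K/2)_+$ over the two cases.

**Step 1: the $Z_i$ are uncorrelated.** Consider the lower case and a set $A\subseteq[K]\setminus\{1\}$. Let $\tilde D$ be the least fixed point when the blocks in $A$ are never admitted, and let $\tilde h_i$ be the corresponding counts. These do not depend on $(t_i)_{i\in A}$.

If $A\subseteq V$, the iteration from the empty set never admits a block of $A$. Then $D^-_I=\tilde D$, and $t_i>\tilde h_i-1/4$ for all $i\in A$. Conversely, these inequalities make $\tilde D$ a fixed point of the original map, which implies $A\subseteq V$. Therefore
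$$\prod_{i\in A}Z_i=\prod_{i\in A}\frac{\mathbf 1\{t_i>\tilde h_i-1/4\}}{1-G(\tilde h_i-1/4)},$$
and this product has mean one.

In the upper case, use the greatest fixed point with the blocks of $A$ always retained. The same argument, with inclusions reversed, shows that the product has mean one.

Taking $|A|=1,2$ and using $Z_i\le4$, we obtain in both cases
$$\mathbb E\Big|\sum_{i\ne1}Z_i-K\Big|\le2\sqrt K+1.\tag{5}$$

**Step 2: linearization.** The inequality $1/x\ge4-4x$ and (2) give
$$\sum_{i\ne1}Z_i\ge2|V|-4\eta\Big|\sum_{i\in V}(h_i-\mu)\Big|-\eta K-1 .$$
Since $\mu K=rqQ$, we also have
$$\Big|\sum_{i\in V}(h_i-\mu)\Big|\le\sum_{k\notin I}|N_k-qQ/2|+2|I|K+\mu\,\big||V|-K/2\big| .$$
By (1), $4\eta\mu\le1$. Combining the last two displays yields
$$(|V|-K/2)_+\le\Big|\sum_{i\ne1}Z_i-K\Big|+4\eta\sum_{k\notin I}|N_k-qQ/2|+(8|I|+1)\eta K+1.\tag{6}$$

**Step 3: leaving out one scheme.** Fix $k\notin I$ and put $I'=I\cup\{k\}$. The sets $D^\pm_{I'}$ are independent of $\pi_k$. Condition on them and apply Lemma D.1. By (3), outside an event of negligible probability,
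$$S^-\subseteq\pi_k^{-1}D^-_I\subseteq\pi_k^{-1}D^+_I\subseteq S^+,$$
where $S^-,S,S^+$ are as in Lemma 2.2 with parameter $\gamma_{I'}+\omega$.

Call a leaf $v$ *stable* if $v\notin S^+\setminus S^-$ and $e(v,S^-)=\bar e(v,S^+)$. In the lower case, a stable leaf contributes equally to $N_k$ and to $\sum_{v\notin S}e(v,S)$. In the upper case, it contributes equally to $N_k$ and to $\sum_{v\in S}e(v,S)$. Parts (a) and (c) of Lemma 2.2 give
$$\mathbb E|N_k-qQ/2|\le CdL\big(\sqrt Q+Q(\mathbb E\gamma_{I'}+\omega)\big).\tag{7}$$

**Step 4: the recursion.** By symmetry, $x_j=\mathbb E\gamma_I$ depends only on $j=|I|$. Insert (5) and (7) into (6), divide by $K$, and add the two cases. We have $\eta r\le1$, $\eta\le\omega$, $dL\sqrt Q/K\le\omega$ and $dLQ/K=L/d^3$. Hence, for $j<r$,
$$x_j\le C(j+1)\omega+\frac{CL}{d^3}\,x_{j+1}\le C(j+1)\omega+\tfrac12x_{j+1}.$$
For $j=r$ the last term is absent. Unrolling the recursion proves the lemma. ∎

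### C.2 Proof of Lemma 4.4

**Probability.** By symmetry, take $k=i=1$. Let $\mathcal E$ be the event that $\gamma_{\{1\}}+\omega\le d/\sqrt K$ and
$$e_{k'}(1,D^-_{\{1\}})=\bar e_{k'}(1,D^+_{\{1\}})\quad\text{for all }k'\ne1 .$$
This event does not depend on $\pi_1$ or $t_1$. By (3), it implies (W2).

Its first condition holds with probability $1-o(1)$, by Lemma 4.3 and Markov's inequality.

If its second condition fails for $k'$, then the same equality fails with $D^\pm_{\{1,k'\}}$ in place of $D^\pm_{\{1\}}$. These sets are independent of $\pi_{k'}$. Scheme $k'$ places a leaf in block $1$ with probability $Q/K$. Given that leaf, apply Lemma D.1 to the remaining leaves and blocks, and then apply Lemma 2.2(a) and Lemma 4.3. The total failure probability is at most
$$\frac{rQ}K\big(CdL\omega+Q^{-1/2}\big)+\text{negligible}\le\frac{CL\log n}{d^3}+\frac1{d^2}=o(1).$$
Thus $\mathbb P(\mathcal E)=1-o(1)$.

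Now condition on $\pi_2,\dots,\pi_r$ and $t_2,\dots,t_K$, at values for which $\mathcal E$ holds. Note that $d/\sqrt K=1/(d\sqrt Q)$. By Lemma D.1, Lemma 2.2(b) and (3), condition (W1) holds with probability at least
$$\frac QK\big(2^{-L}Q^{-1/2}-\text{negligible}\big).$$
Finally, condition on $\pi_1$ as well. This fixes $h$, while $t_1$ retains its law. By (2), condition (W3) has probability at least $\eta/3$. Multiplying the three bounds gives the claim.

**Disjointness.** Let $D^*$ be the least fixed point of
$$D\mapsto\Big\{i\in[K]:\sum_ke_k(i,D)\ge t_i+\tfrac14\Big\},\tag{8}$$
in which no block is distinguished. On $\mathcal W_{k,i}$, condition (W3) prevents block $i$ from being admitted. Hence the lower set with $i$ distinguished equals $D^*$. By (W1) and (W2), block $i$ is pivotal at $D^*$ for scheme $k$ and for no other scheme.

Suppose that $\mathcal W_{k,1}$ and $\mathcal W_{k,i}$ both hold, with $i\ne1$. Since $D^*\subseteq D^+$,
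$$\sum_{k'}\bar e_{k'}(i,D^+)\ge\sum_{k'}e_{k'}(i,D^*)+1>t_i-\tfrac14 .$$
Thus $i\in D^+$. By Lemma 2.1, the shares in $D^*\cup\{i\}$ determine $a_k$, and hence also the share of scheme $k$ in block $1$. This gives $e_k(1,D^+)=1$, contradicting (W1). ∎

### C.3 Proof of Lemma 4.5

**Parts (a) and (b).** Consider a decoder that starts with $D=\emptyset$. To test a block $i\notin D$, it reconstructs the $h_i=\sum_ke_k(i,D)$ shares determined by the decoded blocks. It then looks for an address consistent with these shares whose word $x$ satisfies
$$\iota(x;Y_i)\ge\Lambda_i-h_iB+B/4 .$$
If one exists, it accepts the first and adds $i$ to $D$. It sweeps through the blocks until no further block is added. This takes at most $K(K+1)$ tests.

Compare it with the ideal run in which only true addresses can be accepted. The true address passes exactly when $h_i\ge t_i+1/4$, so the ideal run ends at the set $D^*$ of (8).

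Condition on the injections, offsets, true addresses, true words and $Y$. This fixes all tests of the ideal run, while the other words remain independent and uniform. For a uniform word $x$ we have $\mathbb E\,e^{\iota(x;y)}=1$. By Markov's inequality and a union bound, a false address passes a given test with probability at most $2e^{-B/4}$. The two runs therefore agree outside an event of negligible probability.

Let $P_k$ consist of the undecoded blocks that are pivotal for $k$, and for no other scheme, at the final set of the decoder. These sets are disjoint. Part (a) follows from the observation after (8).

For part (b), run the same decoder. If $i\in P_k$, use $a_k$ to reconstruct one more share, and test block $i$ with $h_i+1$ in place of $h_i$. Name the accepted word if there is one, and abstain in all other cases. The same union bound controls false acceptance. On $\mathcal W_{k,i}$, the true address passes by (W3).

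**Part (c).** Take $i=1$. Its codebook has at most $2e^{s/8+o(s)}$ words. By Hoeffding's inequality, each false word is within distance $\sqrt s/3$ of $\theta_1$ with probability at most $e^{-9s/32}$. Outside an event of negligible probability, any $\hat\theta_1$ with $\|\hat\theta_1-\theta_1\|<\sqrt s/6$ therefore identifies the true address.

Put
$$H=e_k(1,D^+)+\sum_{k'\ne k}\bar e_{k'}(1,D^+).$$
On $\mathcal W_{k,1}$ we have $H=h$. It suffices to prove that, for any guess based on the information allowed in (c),
$$\mathbb P\big(\text{the guessed address is correct and }t_1\ge H+\tfrac14\big)\ \text{is negligible}.\tag{9}$$

*Conditioning.* For $i\ne1$, let $T_i$ be the set of $j\in\{0,\dots,r\}$ with $j>t_i-1/4$. It takes at most $r+2$ values. Condition on the injections, the offsets and all the $T_i$.

By sign symmetry, conditioning on the $T_i$ does not change the joint law of the secrets, addresses and codebooks. The blocks still pass through independent channels. For $i\ne1$, the channel is now the Gaussian channel conditioned on $T_i$. Under a uniform input, its information density is
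$$\iota(x;y)-\log\rho_i(T_i\mid y),$$
where $\rho_i(\cdot\mid y)$ is the law of $T_i$ given output $y$ under a uniform input.

The conditioning fixes $D^+$ and $H$. Computing $D^+$ by deleting blocks one at a time gives an ordering $i_1,\dots,i_u$ of its complement with the following property. For $A_j=[K]\setminus\{i_1,\dots,i_j\}$,
$$H_j:=\sum_{k'}\bar e_{k'}(i_j,A_j)\le t_{i_j}-\tfrac14 .\tag{10}$$

*Removing the blocks outside $D^+$.* In experiment $j$, replace the inputs of blocks $i_1,\dots,i_j$ by fresh uniform words. Experiment $0$ is the real one.

To compare experiments $j-1$ and $j$, condition further on all the secrets, the addresses of the blocks in $A_j$, and all codebooks except that of $i_j$. By Lemma 2.1, the address of $i_j$ is uniform on a set of size $N'\ge e^{\Lambda_{i_j}-H_jB}$. It is conditionally independent of all the other outputs.

By (10), $\iota\le\log N'-B/4$ on the support of the conditioned channel. Apply Lemma D.2 with $z=\log N'-B/8$. Between the two experiments, the joint law of the codebooks, secrets, outputs and address of block $1$ changes in total variation by at most
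$$\mathbb P\big(\rho_{i_j}(T_{i_j}\mid Y_{i_j})<e^{-B/8}\ \big|\ T_{i_j},O_{i_j}\big)+e^{-B/16}.$$
For each fixed block, this expression has expectation at most $(r+2)e^{-B/8}+e^{-B/16}$. Summing over all blocks shows that, on average, experiment $u$ differs negligibly from the real one.

*The last experiment.* Reveal the secrets other than $a_k$, all codebooks, and the addresses in $D^+\setminus\{1\}$. By Lemma 2.1, the address of block $1$ is uniform on a set of size $N'\ge e^{\Lambda_1-HB}$. Among the outputs, only $Y_1$ depends on it.

Fix the other outputs and the randomness of the guess. Let $E_a$ be the set of values of $Y_1$ for which address $a$ is guessed, and let $x_a$ be the word of $a$. The event $t_1\ge H+1/4$ implies $\iota(\theta_1;Y_1)\le\log N'-B/4$. The probability in (9) is therefore at most
$$\frac1{N'}\sum_a\int_{E_a}\varphi(y-x_a)\,\mathbf 1\{\iota(x_a;y)\le\log N'-B/4\}\,dy\le e^{-B/4}\sum_a\int_{E_a}p(y)\,dy\le e^{-B/4}.$$
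This is negligible, since $B\ge(\log2)\log^2n$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Coupling).** Let $\pi$ be a uniform injection of a set of leaves into a set of size $K'\in\{K-1,K\}$. Let $A^-\subseteq A^+$ be fixed subsets with $|A^-|\ge(\frac12-\gamma)K'$ and $|A^+|\le(\frac12+\gamma)K'$. Then $\pi$ can be coupled with independent uniform marks so that, outside an event of negligible probability,
$$S^-\subseteq\pi^{-1}A^-\subseteq\pi^{-1}A^+\subseteq S^+ .$$
Here $S^\pm$ are the sets of leaves with marks at most $\frac12\pm(\gamma+\omega)$.

*Proof.* Order the target set with $A^-$ first and $A^+\setminus A^-$ next. Add dummy leaves to reach $K'$ items, mark all items independently, and place them in the order of their marks. This gives a uniform injection.

The first inclusion holds if at most $|A^-|$ marks lie below $\frac12-\gamma-\omega$. The last holds if at least $|A^+|$ marks lie below $\frac12+\gamma+\omega$. By Hoeffding's inequality, each condition fails with probability at most $e^{-2\omega^2K'}$. ∎

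When a leaf is conditioned to lie in block $1$, we apply this lemma to $D_I^-$ and $D_I^+\setminus\{1\}$ inside $[K]\setminus\{1\}$. Its hypotheses hold with $\gamma=\gamma_I$, because $1\in D_I^+\setminus D_I^-$.

**Lemma D.2 (Soft Covering; Hayashi, 2006; Cuff, 2013).** Consider a channel $W$ with a given input law, output law $P_Y$ and information density $\jmath$. If $X_1,\dots,X_{N'}$ are independent inputs from that law, then for every real $z$,
$$\mathbb E\,\mathrm{TV}\Big(\frac1{N'}\sum_aW(\cdot\mid X_a),\,P_Y\Big)\le\mathbb P\big(\jmath(X;Y)>z\big)+\frac12\sqrt{e^z/N'} .$$
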